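# A Short Proof of the Risk Bounds for Weak Supervision with Extended Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

Our aim is to make the theory of source extension in weak supervision easy to check. The main theorem of Chen et al. (2020) bounds the estimation error of a label model and the drop in risk obtained by extending a source's votes through an embedding space. We give a short, self-contained proof with the original constants. A single second-moment estimate implies both estimation bounds, without matrix concentration or an analysis of how overlaps grow. A single identity gives the drop in risk, and gains a factor of two. The theorem asserts that a suitable weighting rule exists, and we supply one that may abstain. This change is necessary: the rule proposed in the original proof can violate two of the stated inequalities. For that rule, we prove the lower bound on the improvement whenever the bound is nonnegative.

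## 1 Introduction

Weak supervision combines noisy labeling sources into probabilistic labels. Sources often abstain, so the Epoxy method of Chen et al. [1] passes their votes to nearby points in a pre-trained embedding. Theorem 1 of [1] bounds the estimation error before and after this extension. It also lower bounds the *lift*, which is the resulting decrease in population risk.

The original proof uses a matrix Hoeffding inequality, a lemma on the growth of overlaps, and a long case analysis of labels and votes. How much of this is needed? We find that three observations suffice.

- **The rarest vote pattern controls the overlaps.** Both estimation bounds carry a factor $1/c_p$, where $c_p$ is the probability of the rarest pattern. Cauchy–Schwarz uses only $1/\sqrt{c_p}$, and the remaining factor pays for any overlap.
- **The loss factors after a Bayes update.** Averaging over the label and the new vote then gives the new risk exactly.
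- **One draw preserves the distribution of close pairs.** If a point samples one potential neighbor and does not retry, the smoothness assumptions apply directly.

Section 2 fixes the meaning of the theorem, using conventions from the original proof where the printed statement is ambiguous. Section 5 shows by example that our reading of the extended predictor and our change of rule are both needed. The proofs are in the Appendix and use no result of [1].

## 2 Preliminaries

**Label model.** Let $(X,Y)\sim\mathcal D$, with $Y$ uniform on $\{\pm1\}$. Sources $\lambda_1,\dots,\lambda_m$ vote in $\{\pm1\}$ or abstain by returning $0$. They are independent given $Y$, and
$$
\Pr(\lambda_j=z\mid Y=y)=p_j\,\frac{1+\alpha_jzy}{2},\qquad z,y\in\{\pm1\}. \tag{1}
$$
Here $p_j>0$ is the coverage, $a_j$ is the accuracy, and $\alpha_j=2a_j-1$. This is the single-task model of [1]. As in its proof, we assume that the extended sources $\bar\lambda$ also follow such a model, and we mark their parameters with bars.

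For a vote pattern $v$, put $P(v)=\Pr(\lambda=v)$ and $Q(v)=\Pr(\lambda=v\mid Y=1)$. The predictor and its risk are
$$
f_{WS}=\mathbb E[Y\mid\lambda]=\frac{Q(\lambda)}{P(\lambda)}-1,\qquad \mathcal R(f)=\tfrac12\,\mathbb E|Y-f|.
$$
The same construction on $\bar\lambda$ gives $f_E$. Let $c_p$ be the smallest positive value of $P$. Put $c_2=\mathbb E[\Pr(Y=1\mid\lambda)]$ and $o_{\min}=\min_j\max_{k\ne j}\Pr(\lambda_j\lambda_k\neq0)$.

**Estimation.** For the estimation results, assume $m\ge3$, $\alpha_j\ge e_{\min}>0$, and
$$
\mu_{jk}:=\mathbb E[\lambda_j\lambda_k\mid\lambda_j\lambda_k\ne0]=\alpha_j\alpha_k\ge c_1>0\qquad(j\neq k).
$$
Fix a triplet of distinct indices $(j,k,l)$ for each $j$. Write $\langle x/y\rangle=\min\{1,x/y\}$, read as $1$ when $y=0$. From $n$ independent vote vectors, the triplet method computes
$$
\hat\mu_{jk}=\left\langle\frac{|\hat{\mathbb E}\,\lambda_j\lambda_k|}{\hat{\mathbb E}\,|\lambda_j\lambda_k|}\right\rangle,\qquad
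\hat\alpha_j=\left\langle\frac{\hat\mu_{jk}\hat\mu_{jl}}{\hat\mu_{kl}}\right\rangle^{1/2}.
$$
The truncation keeps estimated accuracies at most $1$, which the original proof also requires. As there, coverages are treated as known. Substituting $\hat\alpha$ into (1) gives $\hat Q$. With $\hat P$ the empirical distribution of patterns, the estimate is $\hat f_{WS}=\hat Q(\lambda)/\hat P(\lambda)-1$. We define $\hat f_E$ in the same way.

These estimates are defined only when every possible pattern has been observed. The original bounds on an expectation "with probability at least $1-\delta$" must therefore refer to an event. We bound the conditional expectation on that event, which also bounds the expectation restricted to it.

**Smoothness.** Fix a source $\lambda_i$ with support $S$, and a radius $r$. Let $(X',Y')$ be an independent copy of $(X,Y)$. Call the pair *close* if its embedding distance is at most $r$, and put $p_d=\Pr(\text{close})>0$. Probabilistic Lipschitzness supplies $L=L_{\lambda_i'}(r)>0$ and $M=M_Y(r)$ with
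$$
\Pr(\text{exactly one of }X,X'\text{ is in }S\mid\text{close})\ge L,\qquad
\Pr(Y\ne Y'\mid\text{close})\le M. \tag{2}
$$
The glossary of [1] gives a one-sided version of the first condition, which implies this one. When several sources are extended, $L_{\min}\in[0,1]$ and $r_{\min}$ are the smallest such constant and the smallest radius. We write $p_{d(r_{\min})}$ for the corresponding probability of a close pair.

## 3 Extending a Source

An extension keeps every existing vote. When only $\lambda_i$ is extended, define
$$
B=\{\lambda_i=0,\ \bar\lambda_i\neq0\},\qquad b=\Pr(B),\qquad \tilde a_i=\Pr(\bar\lambda_i=Y\mid B).
$$
The lift in [1, Appendix C.3] is computed with predictions on the old support left unchanged. We follow that convention and write $f_E^\circ$ for the predictor equal to $f_E$ on $B$ and to $f_{WS}$ elsewhere.

**Weighting rules.** As in the original analysis, neighbors come from the population. A rule is *complete* if it votes at every point whose $r$-neighborhood in $S$ has positive probability. The rule in the original proof is complete. It amounts to drawing from $S$ until a close point appears, and then copying that point's vote.

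Our *single-draw rule* has a parameter $t\in(0,1]$. At $X\notin S$ it acts as follows.

1. With probability $t$, draw one *donor* $X'$ from $\mathcal D$ conditioned on $S$.
2. If a donor was drawn and is close to $X$, copy its vote. Otherwise abstain.

Thus one neighbor receives weight one, or all neighbors receive weight zero.

**Uniform accuracy.** The accuracy bounds require $a_i\ge\frac12$ and uniform accuracy on the support. We use the latter in the form used in [1, Appendix C.1]. Given $B$, the donor's vote equals its own label $Y'$ with probability $a_i$, independently of whether $Y'=Y$. This holds, for example, when votes on $S$ are true labels passed through independent noise.

## 4 Theoretical Analysis

We state three propositions and then the theorem they imply.

**Estimation error.** Fix $0<\delta\le1$ and let $\varepsilon_n=\sqrt{\log(2/\delta)/(2n)}$. We assume $\varepsilon_n<c_p$, since otherwise the original upper bound is negative or undefined. Let $G$ be the event that every pattern of positive probability appears in the sample. Let $\omega$ be the smallest overlap $\Pr(\lambda_j\lambda_k\ne0)$ among the pairs used for estimation.

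**Proposition 1.** *We have $\Pr(G)\ge1-\delta$ and*
$$
\mathbb E\big[\,|\mathcal R(f_{WS})-\mathcal R(\hat f_{WS})|\ \big|\ G\big]
\le\frac{70\,m}{e_{\min}c_1\sqrt{n\,c_p\,\omega}}
\le\frac{70\,m}{c_p\,e_{\min}c_1\sqrt{2n}}.
$$

**Generalization lift.** Let $\pi=\Pr(Y=1\mid\lambda_{-i})$ be the posterior from the other sources. The constant in the original theorem is $C=\mathbb E[\pi\mid Y=1,\ \pi\ge\frac12]$. Put
$$
q=\tilde a_i\bar a_i+(1-\tilde a_i)(1-\bar a_i),\qquad \Gamma=\tfrac12(C+1)q-C.
$$

**Proposition 2.** *For any extension of $\lambda_i$ with $b>0$,*
$$
\mathcal R(f_{WS})-\mathcal R(f_E^\circ)\ \ge\ b\,(q-C)\ \ge\ 2b\,\Gamma .
$$

The corresponding step in [1] obtains $b\,\Gamma$.

**Coverage and accuracy.** It remains to relate $b$ and $\tilde a_i$ to the embedding.

**Proposition 3.** *Every complete rule has $b\ge Lp_d/2$. The single-draw rule has $b=Lp_dp_i/2$ for some $t=t_0\in(0,1]$. Under uniform accuracy, it satisfies the following for every $t$:*
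$$
\bar a_i\ge a_i-\frac{(2a_i-1)M}{p_i^2(1+Lp_d)}, \tag{3}
$$
$$
\tilde a_i\ge\bar a_i-\frac{(2a_i-1)M}{Lp_d\,p_i^2(1+Lp_d)}. \tag{4}
$$

Inequality (3) is Proposition 1 of [1], which introduces the weighting rule to which the main theorem refers.

**Theorem 1 (Theorem 1 of [1]).** *Work in the setting of Sections 2 and 3.*

*(a) If $\varepsilon_n<c_p$, then $\Pr(G)\ge1-\delta$ and*
$$
\mathbb E\big[|\mathcal R(f_{WS})-\mathcal R(\hat f_{WS})|\,\big|\,G\big]
\le\frac1{c_p-\varepsilon_n}\left(\frac{81\sqrt\pi}{2e_{\min}c_1^2}\cdot\frac m{\sqrt{n\,o_{\min}}}+\varepsilon_nc_2\right).
$$
*For any extension with $\varepsilon_n<\bar c_p$, the corresponding event $\bar G$ has probability at least $1-\delta$, and*
$$
\mathbb E\big[|\mathcal R(f_E)-\mathcal R(\hat f_E)|\,\big|\,\bar G\big]
\le\frac1{\bar c_p-\varepsilon_n}\left(\frac{81\sqrt\pi}{2\bar e_{\min}\bar c_1^2}\cdot\frac m{\sqrt{n\,o_{\min}\gamma}}+\varepsilon_n\bar c_2\right),
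$$
*where $\gamma=1+(2L_{\min}-L_{\min}^2)p_{d(r_{\min})}$ and $\sqrt\pi=1.772\ldots$.*

*(b) When only $\lambda_i$ is extended, there is a weighting rule, namely the single-draw rule with $t=t_0$, that satisfies (3), (4) and*
$$
\mathcal R(f_{WS})-\mathcal R(f_E^\circ)\ \ge\ Lp_dp_i\left(\tfrac12(C+1)\big(\tilde a_i\bar a_i+(1-\tilde a_i)(1-\bar a_i)\big)-C\right). \tag{5}
$$
*Inequality (5) also holds for every complete rule, and for every $t\ge t_0$, whenever its right side is nonnegative.*

We note two consequences of the proof.

- The overlap factors in (a) are not needed for the inequalities to hold, since the last bound in Proposition 1 contains no overlap. The benefit of larger overlaps appears in its first bound, through $\omega$.
- For the original rule we obtain (a), and (5) whenever it promises an improvement. We obtain (4) under a homogeneity assumption that the original proof makes implicitly (Appendix A.3). Neither restriction can simply be dropped, as we show next.

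## 5 Synthetic Examples

For each sign $\sigma$, form the two clusters below. Each cluster embeds to one point, and distinct clusters are more than $r$ apart. Take $s+g+u=1$ and normalize the listed masses.

| Cluster | Covered part, voting $\sigma$ | Uncovered part |
|---|---|---|
| Good | mass $s/2$, label $\sigma$ | mass $g/2$, label $\sigma$ |
| Bad | mass $\tau/2$, label $\sigma$ | mass $u/2$, label $-\sigma$ |

Add two sources that always vote, with independent noise and accuracy $\frac12+\tau$. Use any rule that copies the vote of a unanimous neighborhood, such as the original rule or nearest neighbor. Symmetry in $\sigma$ gives (1) before and after extension. Also $a_i=1$, so accuracy is uniform.

Take equality in (2), and write $\tilde\alpha_i=2\tilde a_i-1$. As $\tau\to0$,
$$
p_i\to s,\quad Lp_d\to sg,\quad M\to0,\quad C\to\tfrac12,\quad
\tilde\alpha_i\to\frac{g-u}{g+u},\quad \bar\alpha_i\to1-2u.
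$$
In this limit $\Gamma=(3\tilde\alpha_i\bar\alpha_i-1)/8$, and the lift of $f_E^\circ$ is $(g+u)\tilde\alpha_i\bar\alpha_i/2$. The violations below are strict, so they persist for small $\tau>0$.

**The rule must be changed.** Take $(s,g,u)=(0.6,0.1,0.3)$. Then (4) would say $0.25\ge0.7$, and (5) would say $-0.04\ge-0.0072$.

**Old predictions must be kept.** Take $(s,g,u)=(0.8,0.14,0.06)$, so that $\Gamma=0.007>0$. Using $f_E$ everywhere gives lift $(\bar\alpha_i^2-s)/2=-0.0128$. Thus (5) fails if $f_E^\circ$ is replaced by $f_E$.

## 6 Related Work

**Source extension.** The theorem and the idea of copying a random neighbor are due to [1]. From its proof we also keep the separation of numerator and denominator errors, the telescoping of a product, and the restriction of the lift to $B$. Its successor, Liger [2], bounds lift in conditional entropy under a different smoothness condition. Embroid [3] bounds a pointwise information gain and also lets neighborhood votes abstain. These results concern a different loss, and we know of no other proof of Theorem 1.

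**Triplet estimation.** The label model is a symmetric Dawid–Skene model [4], and the estimator is that of Fu et al. [5]. Related estimators appear in crowdsourcing [6, 7]. Chen et al. [8] analyze the same empirical-denominator predictor under cross-entropy loss. We claim no new rate for estimating accuracies.

**Classical tools.** The binomial calculation in Appendix A.1 is a standard negative-moment argument [9]. The posterior update in Appendix A.2 is the addition of log-likelihood ratios familiar from belief propagation.

## 7 Conclusion

The risk bounds for source extension follow from a second-moment estimate, an identity for the loss, and a count of close pairs. The argument strengthens the estimation and lift bounds, and shows which claims depend on the weighting rule.

## Appendix A: Proofs

### A.1 Proof of Proposition 1

For a random scalar or vector $U$, write $\|U\|=(\mathbb E|U|_2^2)^{1/2}$. Let $K$ be the number of patterns of positive probability, so $K\le1/c_p$. By (1), $P(v)=P(-v)$. Hence $K\ge2$, and $\omega\ge2c_p$ because each overlap event contains two opposite patterns. This gives the last inequality of the proposition.

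**The event $G$.** Put $x=\delta/2=e^{-2n\varepsilon_n^2}$, so that $e^{-2nc_p^2}\le x\le\frac12$. Using $1-c\le e^{-c-c^2/2}$,
$$
\Pr(G^c)\le K(1-c_p)^n\le Kx^{K/2+1/4}\le\delta K2^{-K/2-1/4}\le0.9\,\delta .
$$
The last step holds because $K2^{-K/2}$ is largest over the integers at $K=3$. In particular, $\Pr(G)\ge0.1$.

**The numerator.** If $0\le x\le y$, $y>0$ and $\hat x,\hat y\ge0$, then
$$
\big|\langle\hat x/\hat y\rangle-x/y\big|\le\frac{|\hat x-x|+|\hat y-y|}{y}. \tag{6}
$$
To see this, put $\rho=\langle\hat x/\hat y\rangle$. If $\hat x<\hat y$, then $y\rho-x=(\hat x-x)+\rho(y-\hat y)$. Otherwise $\rho=1$ and $0\le y-x\le(y-\hat y)+(\hat x-x)$.

Both $\lambda_j\lambda_k$ and $|\lambda_j\lambda_k|$ have variance at most the overlap $\mathbb E|\lambda_j\lambda_k|$. So (6) gives $\|\hat\mu_{jk}-\mu_{jk}\|\le2/\sqrt{n\omega}$ for each pair used. Apply (6) again to $\alpha_j^2=\mu_{jk}\mu_{jl}/\mu_{kl}$:
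$$
|\hat\alpha_j-\alpha_j|\le\frac{|\hat\alpha_j^2-\alpha_j^2|}{e_{\min}}
\le\frac{|\hat\mu_{jk}-\mu_{jk}|+|\hat\mu_{jl}-\mu_{jl}|+|\hat\mu_{kl}-\mu_{kl}|}{e_{\min}c_1}.
$$
Thus $\|\hat\alpha_j-\alpha_j\|\le6D$, where $D=1/(e_{\min}c_1\sqrt{n\omega})$.

The vectors $Q$ and $\hat Q$ are tensor products of $m$ probability vectors, each of Euclidean norm at most $1$. Their $j$th factors differ in norm by $p_j|\hat\alpha_j-\alpha_j|/\sqrt2$. Replacing one factor at a time gives $\|\hat Q-Q\|\le3\sqrt2\,mD$.

**The denominator.** We have $\|\hat P-P\|\le1/\sqrt n\le mD/3$. For a pattern $v$ with $\theta=P(v)>0$, the count $N=n\hat P(v)$ is binomial. Since $(N+1)(N+2)\le6N^2$ when $N\ge1$,
$$
\mathbb E[N^{-2};N\ge1]\le\frac6{(n+1)(n+2)\theta^2}\sum_{k=0}^n\binom{n+2}{k+2}\theta^{k+2}(1-\theta)^{n-k}\le\frac6{(n\theta)^2}.
$$
Hence $\mathbb E[(P(v)/\hat P(v))^2;G]\le6$.

**The risk.** Let $\Delta=|\mathcal R(f_{WS})-\mathcal R(\hat f_{WS})|$, and let sums run over the $K$ patterns. On $G$, using $Q\le2P$,
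$$
\Delta\le\frac12\sum_vP\left|\frac{\hat Q}{\hat P}-\frac QP\right|
\le\sum_v\frac P{\hat P}\left(\tfrac12|\hat Q-Q|+|\hat P-P|\right).
$$
Cauchy–Schwarz, over the sample and $v$ together, gives
$$
\mathbb E[\Delta;G]\le\sqrt{6K}\left(\frac3{\sqrt2}+\frac13\right)mD\le\frac{7mD}{\sqrt{c_p}}.
$$
Divide by $\Pr(G)\ge0.1$. ∎

### A.2 Proof of Proposition 2

Put $Z=\bar\lambda_i$, $F=\mathbb E[Y\mid\lambda_{-i}]=2\pi-1$ and $\tilde\alpha_i=2\tilde a_i-1$. Subtract the model for $\lambda$ from the model for $\bar\lambda$. For $z=\pm1$ this gives
$$
\Pr(B,\ Z=z\mid Y=y,\ \lambda_{-i})=b\,\frac{1+\tilde\alpha_izy}2 .
$$
So conditioning on $B$ does not change the law of $(Y,\lambda_{-i})$. Moreover, given $B$ and $F$, the pair $(Y,Z)$ equals $(y,z)$ with probability $(1+yF)(1+\tilde\alpha_iyz)/4$.

On $B$ we have $f_{WS}=F$. By sign symmetry, its mean loss there is $1-\mathbb E[\pi\mid Y=1]\ge1-C$.

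On $B$, Bayes' rule gives $f_E^\circ=(F+\bar\alpha_iZ)/(1+\bar\alpha_iZF)$. Its loss factors:
$$
\frac{1-Yf_E^\circ}2=\frac{(1-YF)(1-\bar\alpha_iYZ)}{2(1+\bar\alpha_iZF)}.
$$
If $|F|=1$, the loss is zero almost surely. Otherwise, summing over $y$ and then over $z$ gives
$$
\mathbb E\left[\frac{1-Yf_E^\circ}2\,\Big|\,B,F\right]
=\frac{1-\tilde\alpha_i\bar\alpha_i}2\cdot\frac{1-F^2}{1-\bar\alpha_i^2F^2}
\le\frac{1-\tilde\alpha_i\bar\alpha_i}2=1-q .
$$
The two predictors agree outside $B$, so the lift is at least $b(q-C)$. Finally, $q-C=2\Gamma+C(1-q)\ge2\Gamma$. ∎

### A.3 Proof of Proposition 3

For an independent pair, let $A=\{X\notin S,\ X'\in S,\ \text{close}\}$. Put $\beta=\Pr(A)$ and $h=\Pr(Y\ne Y'\mid A)$. The event $A$ is disjoint from the event obtained by swapping the two points. Hence (2) gives
$$
2\beta\ge Lp_d,\qquad 2\beta h\le Mp_d,\qquad\text{and so}\qquad h\le M/L .
$$

**Coverage.** A complete rule votes at $X$ almost surely on $A$, so $b\ge\beta\ge Lp_d/2$. The single-draw rule has $b=t\beta/p_i$. Take $t_0=Lp_dp_i^2/(2\beta)\le1$.

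**Accuracy.** Under the single-draw rule, a point and its donor, conditioned on $B$, are distributed as an independent pair conditioned on $A$. Uniform accuracy therefore gives
$$
\tilde a_i=a_i(1-h)+(1-a_i)h=a_i-\alpha_ih.
$$
Now $\bar a_i=(p_ia_i+b\tilde a_i)/(p_i+b)$, so
$$
a_i-\bar a_i\le\frac{\alpha_ibh}{p_i}\le\frac{\alpha_i\beta h}{p_i^2}\le\frac{\alpha_iM}{2p_i^2},
\qquad
\bar a_i-\tilde a_i\le\alpha_ih\le\frac{\alpha_iM}L .
$$
The first bound implies (3), since $1+Lp_d\le2$. For the second, $Lp_d\le2\beta\le2(1-p_i)$ gives $p_dp_i^2(1+Lp_d)\le p_i^2(3-2p_i)\le1$. This implies (4). ∎

*Remark.* Given a point and that it receives a vote, its donor has the same law under the original rule and under the single-draw rule. The original proof treats the probability that the donor's label disagrees as constant from point to point. If it is constant, it equals $h$, and the argument above proves (4) for the original rule too.

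### A.4 Proof of Theorem 1

For (a), apply Proposition 1 to $\lambda$ and to $\bar\lambda$. Its last bound is at most the stated one in each case, because $70<81\sqrt\pi/2$, $c_1,\bar c_1\le1$, and $o_{\min}\le o_{\min}\gamma\le2$.

For (b), Proposition 3 gives (3), (4) and $2b=Lp_dp_i$ at $t=t_0$. Proposition 2 then gives (5), whatever the sign of $\Gamma$. Complete rules and single-draw rules with $t\ge t_0$ have $2b\ge Lp_dp_i$, which gives (5) when $\Gamma\ge0$. ∎
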